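# Submodular Maximization under Order-Preserving Noise: The Exact Price of Coarse Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for submodular maximization under persistent noise work by averaging, so they need the mean answer to be proportional to the true value. Rounding, saturation and pass/fail feedback all violate this assumption. This paper studies oracles whose mean answer on a set $S$ is $Q(f(S))$ for an unknown nondecreasing function $Q$. We consider monotone submodular maximization under a matroid constraint, with the optimum scaled to $1$ and queries allowed on all sets. Let $\rho(Q)$ be the largest $\rho\in[0,1]$ with
$$\int_0^\rho \frac{dv}{1-\mathrm{top}(v)}\le 1,$$
where $\mathrm{top}(v)$ is the upper end of the interval of values in $[0,1]$ that $Q$ confuses with $v$.

Without knowing $Q$, we achieve expected value $\rho(Q)-\varepsilon$ in time $n^{\mathrm{poly}(1/\varepsilon)}$. For deterministic answers this holds at every rank. For independent random answers in $[0,1]$, it holds once the rank exceeds $\mathrm{poly}(1/\varepsilon)\log n$ and a constant depending on $Q$ and $\varepsilon$. For every $Q$, beating $\rho(Q)$ by a constant takes exponentially many queries to $Q\circ f$. In particular, $O(\log(1/\varepsilon))$ significant bits per answer suffice for a $(1-1/e-\varepsilon)$-approximation, and one optimally placed threshold gives ratio exactly $1/2$.

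## 1 Introduction

Consider three selection tasks: (1) placing sensors when a simulator reports coverage to two digits; (2) composing a summary that readers grade with one to five stars; and (3) choosing features when a validation test only says pass or fail. Each can be modeled as maximizing a monotone submodular function $f$ on $n$ elements under a constraint, and in none of them do we see $f$. With exact values, the best polynomial-time ratio under a matroid constraint is $1-1/e$ [4, 14].

Inexact values have been studied in two main models. Against adversarial relative errors, greedy tolerates errors of order $1/r$, where $r$ is the rank. Errors of size $n^{-1/2+\gamma}$, for any fixed $\gamma>0$, already rule out every constant ratio [12].

The second model, due to Hassidim and Singer [11], multiplies each $f(S)$ by an independent random factor that is drawn once. Here Huang, Wang, Yang and Zhou [13] obtained ratio $(1-1/e)/2-O(\varepsilon)$ for matroids. Bhawalkar, Cai, Feng, Liaw and Lin [1] reached $1-1/e-O(\varepsilon)$ for rank $\Omega(\varepsilon^{-1}\log^2(n/\varepsilon))$.

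These algorithms average over nearby sets, which removes variance but leaves bias. In the three tasks above the bias has constant size, far beyond what the adversarial model allows. An element may change $f$ by only a $1/r$ fraction of the optimum, so almost every observed marginal can be zero. However, the bias preserves order: a better set never has a smaller mean answer. This raises two questions.

- Is order preservation enough for optimization, even if the oracle has only a constant number of possible answers?
- How does the best approximation ratio depend on what the oracle fails to distinguish?

We answer both for monotone objectives and matroid constraints.

### 1.1 Our contributions

Scale the optimum to $1$, and let the oracle have mean $Q(f(S))$ with $Q$ nondecreasing. Let $\mathrm{top}(v)=\sup\{w\in[0,1]:Q(w)\le Q(v)\}$. With exact values, continuous greedy gains value at rate $1-v$ when its current value is $v$. We show that with $Q$ the correct rate is $1-\mathrm{top}(v)$. The value reached at time $1$ is the number $\rho(Q)$ of Definition 2.3.

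**Theorem 1.1 (Informal, see Corollary 4.2 and Theorem 4.5).** *For monotone submodular maximization under a matroid constraint, with queries allowed on all sets, expected value $\rho(Q)-\varepsilon$ is achievable in time $n^{\mathrm{poly}(1/\varepsilon)}$ without knowing $Q$. For deterministic answers this holds at every rank. For independent persistent answers in $[0,1]$ it holds when $r\ge\max\{\mathrm{poly}(1/\varepsilon)\log n,\ r_0(Q,\varepsilon)\}$.*

**Theorem 1.2 (Informal, see Theorems 5.1 and 5.2).** *For every $Q$, exceeding $\rho(Q)$ by a constant requires exponentially many queries to $Q\circ f$, already under a cardinality constraint. For the oracle that reports whether $f(S)\ge1/2$, coming within $\varepsilon$ of $\rho(Q)$ requires $n^{\Omega(1/\varepsilon)}$ queries.*

The following values are computed in Lemma 2.4.

| Oracle (optimum scaled to $1$) | $\rho(Q)$ |
|---|---|
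| Any strictly increasing $Q$ | $1-1/e$ |
| Rounding to a grid of spacing $\gamma<1$ | at least $(1-\gamma)(1-1/e)$ |
| Rounding to powers of $B>1$ | at least $(1-e^{-B})/B$ |
| One bit: is $f(S)\ge\tau$, for a fixed $\tau\in(0,1)$? | $\min\{\tau,1-\tau\}$ |
| $b$ optimally placed thresholds | $1-(1+1/b)^{-b}$ |

For example, the binary exponent of $f(S)$ alone gives ratio $0.43$, whatever the scale of $f$. With $O(\log(1/\varepsilon))$ significant bits we get $1-1/e-\varepsilon$, independently of $n$ and $r$. The perturbation analysis of greedy [12] needs about $\log r$ bits.

The proof has four main steps.

1. **Measuring small gains with one threshold.** We pad a set with the cheapest available elements until some small bundle pushes it over the threshold. That bundle, together with the last padding element, is at least as good as every competing bundle. This gives cheap sets that cross the threshold, for arbitrary costs.
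2. **Finding an ascent direction.** We pack such sets fractionally under one point of the matroid polytope. The size of the packing certifies progress, although no value or marginal is ever estimated.
3. **Choosing among candidates.** The oracle may give the same answer on all candidate solutions. We rank them by their certificates, in a way that does not depend on the unknown thresholds.
4. **Removing randomness.** Averages of $Q(f(\cdot))$ need not preserve order. We instead take the largest minimum entry over all matrices that are spectrally close to a matrix of answers.

### 1.2 Related work

The closest result is [17], which matches the value-oracle guarantee for matroids, for every fixed $\varepsilon$, using exact comparisons of $f$ on arbitrary sets. This corresponds to a deterministic and strictly increasing $Q$, so that case of Theorem 1.1 is not new. An exact comparison detects an arbitrarily small difference, whereas our oracles may hide differences of constant size. Comparison oracles for linear objectives are studied in [9].

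Several of our tools come from earlier work.

- Smoothing sets come from [11, 13], and the choice of a random part of a base is from [1]. Bundles of size $\Theta(1/\varepsilon)$ were used against noise in [15].
- We use continuous greedy [4], swap rounding [7], and enumeration of heavy elements in the spirit of [16].
- The packing step is Blackwell's approachability argument [2] with an approximate dual oracle, as in [5]. Guessing a rounded cost profile follows [6].
- The lower bounds adapt the hidden-set method of Nemhauser and Wolsey [14].

## 2 The model

Let $N$ be a ground set of size $n\ge2$. Write $f(B\mid A)=f(A\cup B)-f(A)$ and $a_+=\max\{a,0\}$. For a vector $c$, write $c(S)=\sum_{e\in S}c_e$. A function $f:2^N\to\mathbb R_{\ge0}$ is *monotone submodular* if $f(B\mid A)$ is nonnegative and nonincreasing in $A$. A matroid $\mathcal M$ of rank $r$ is given by an exact independence oracle.

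**Definition 2.1 (Order-preserving oracle).** Let $Q:\mathbb R_{\ge0}\to\mathbb R$ be nondecreasing. The *deterministic oracle* with response $Q$ returns $\tilde f(S)=Q(f(S))$. A *random oracle* with response $Q$ returns $\tilde f(S)\in[0,1]$, where the variables $\tilde f(S)$ are independent and $\mathbb E\tilde f(S)=Q(f(S))$. Repeating a query repeats the answer.

Unbounded answers are also covered if their law depends only on $f(S)$ and is stochastically nondecreasing in it. It suffices to pass them through a strictly increasing map into $[0,1]$. For instance, multiplicative noise $\xi\ge0$ with $\Pr[\xi>0]>0$ gives the strictly increasing response $Q(v)=\mathbb E[\xi v/(1+\xi v)]$, with no tail assumption.

**Problem 2.2.** Given an order-preserving oracle for a monotone submodular $f$, find an independent set maximizing $f$. Any subset of $N$ may be queried.

The algorithm knows neither $Q$ nor the optimum $\mathrm{OPT}>0$. In the analysis we assume $\mathrm{OPT}=1$, replacing $f$ by $f/\mathrm{OPT}$ and $Q(v)$ by $Q(\mathrm{OPT}\cdot v)$.

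**Definition 2.3 (The ratio of a response).** For $\beta\ge0$, with the convention $1/0=\infty$, let
$$\mathrm{top}_\beta(v)=\sup\{w\in[0,1]:Q(w)\le Q(v)+\beta\},$$
$$\rho_\beta(Q)=\sup\Big\{\tau\in[0,1]:\int_0^\tau\frac{dv}{1-\mathrm{top}_\beta(v)}\le1\Big\}.$$
We omit the subscript when $\beta=0$.

The function $\mathrm{top}$ is nondecreasing and satisfies $\mathrm{top}(v)\ge\min\{v,1\}$. Hence $\rho(Q)\le1-1/e$, and $\mathrm{top}(v)<1$ for every $v<\rho(Q)$.

**Lemma 2.4 (Properties of $\rho$).** *We have $\rho_\beta(Q)\to\rho(Q)$ as $\beta\downarrow0$. The values in the table of Section 1.1 are correct.*

*Proof.* If $\mathrm{top}(v)<w\le1$, then $Q(w)>Q(v)$, so $\mathrm{top}_\beta(v)\le w$ for small $\beta$. Thus $\mathrm{top}_\beta\downarrow\mathrm{top}$. For $\tau<\rho(Q)$, the integral at $\beta=0$ is strictly below $1$ and $\mathrm{top}(\tau)<1$. Dominated convergence gives $\rho_\beta(Q)\ge\tau$ for small $\beta$. Also $\rho_\beta\le\rho$.

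The first three rows follow by integration from $\mathrm{top}(v)=v$, $\mathrm{top}(v)\le v+\gamma$ and $\mathrm{top}(v)\le Bv$. In the fourth row, $\mathrm{top}(v)=\tau$ for $v<\tau$ and $\mathrm{top}(v)=1$ otherwise.

For the last row, let $\tau<\rho(Q)$. Since $\mathrm{top}(\tau)<1$, the function $Q$ takes at most $b$ values on $[0,\tau]$. Let $0=\tau_0\le\dots\le\tau_b=\tau$ be the endpoints of the corresponding intervals. By the AM–GM inequality,
$$1\ge\sum_{j=1}^b\frac{\tau_j-\tau_{j-1}}{1-\tau_j}\ge b\big((1-\tau)^{-1/b}-1\big).$$
So $\tau\le1-(1+1/b)^{-b}$. The thresholds $1-(1+1/b)^{-j}$, $j=1,\dots,b$, attain this bound. ∎

We use two standard facts. For $x\in[0,1]^N$, let $R(x)$ contain each $e$ independently with probability $x_e$, and let $F(x)=\mathbb Ef(R(x))$.

**Fact 2.5 (Swap rounding [7]).** *Given $x$ as a convex combination of bases, one can sample a base $S$ in polynomial time, without querying $f$, such that $\mathbb Ef(S)\ge F(x)$.*

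**Fact 2.6 (Brualdi [3]).** *For bases $B$ and $O$ there is a bijection $\phi:B\to O$, equal to the identity on $B\cap O$, such that $O-\phi(e)+e$ is a base for every $e\in B$.*

## 3 Continuous ascent with a single threshold

This section builds the subroutine used by both of our algorithms. It only asks whether an answer exceeds one fixed number $q$. We allow a small error inside $Q$, which will absorb random noise later.

**Definition 3.1 ($(Q,\theta)$-oracle).** A function $\sigma:2^N\to\mathbb R$ is a $(Q,\theta)$-oracle for $f$ if $\sigma(S)\ge Q(f(S))$ for all $S$, and $\sigma(S)\le Q(f(S)+\theta)$ whenever $f(S)\le1$.

Fix $K\ge1$ and $\delta=1/\ell$ for an integer $\ell\ge100$. Put
$$t=\lceil2K/\delta\rceil,\qquad\mu=\delta^6/(2t).$$
Throughout this section we assume the following.

- The matroid has no loops, at most $n$ elements, and rank at most $r$, where $1\le r\le n$.
- Every independent set has value at most $1$. We allow $f(\varnothing)>0$.
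- We have a $(Q,\theta)$-oracle $\sigma$ with $\theta\le\min\{K/r,\mu\}$.

All single-element marginals are then at most $1$. By Fact 2.5, $F\le1$ on the matroid polytope.

Call the instance *fine* if $f(e\mid\varnothing)\le\mu$ for all $e$ and some independent set $O$ has $f(O)\ge1-2\delta$. "With high probability" means with failure probability at most $n^{-A}$, for any prescribed $A=\mathrm{poly}(K/\delta)$.

For $q\ge Q(0)$, put $\lambda(q)=\sup\{w\in[0,1]:Q(w)\le q\}$, so that $\mathrm{top}(v)=\lambda(Q(v))$. Fix $q$ and write $\lambda=\lambda(q)$. Call $S$ *high* if $\sigma(S)>q$, and *low* otherwise. Definition 3.1 gives
$$S\text{ high}\ \Rightarrow\ f(S)\ge\lambda-\theta,\qquad\quad S\text{ low and }\lambda<1\ \Rightarrow\ f(S)\le\lambda.\tag{1}$$

**Theorem 3.2 (Performance of threshold ascent).** *Let $x$ be $z_0$ times a convex combination of bases, and let $z\in[0,1-z_0]$ be a multiple of $\delta$. The procedure $\mathtt{Ascend}(x,q,z)$ runs in time $n^{\mathrm{poly}(K/\delta)}$. It returns a number $\pi\in[0,1]$ and a point $x'$ such that $x'-x$ is $z$ times a convex combination of bases. With high probability:*

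*(a) For every $v\le F(x)$,*
$$F(x')\ge\lambda-\pi(\lambda-v)-6\delta.$$

*(b) If the instance is fine, then for every $0\le v\le\min\{F(x),\lambda\}$, both $F(x')$ and $\lambda-\pi(\lambda-v)$ are at least*
$$\min\{\lambda-\delta,\ v+z(1-\lambda-17\delta)\}.$$

The number $\pi$ is a certificate: it bounds the fraction of the gap to $\lambda$ that remains. We cannot test whether an instance is fine, so it matters that (a) holds on every instance.

### 3.1 Crossing the threshold cheaply

A *cover* of $R$ is a set $X$ such that $R\cup X$ is high. Let the elements have costs $c_e\in\{0,1,\dots,C\}$, where $C\ge1$. Order them as $e_1,e_2,\dots$ by nondecreasing cost.

For a low set $S$ and a number $b\ge0$, define $\mathtt{Bundle}(S,b)$ as follows. Let $L=\{e_1,\dots,e_p\}$ be the elements of cost at most $b$, and let $A_i=S\cup\{e_1,\dots,e_i\}$. Find the smallest $i\in\{0,\dots,p\}$ such that $A_i\cup B$ is high for some $B\subseteq L$ with $|B|\le t$. Return $B$ if $i=0$, return $B+e_i$ if $i\ge1$, and return $\varnothing$ if there is no such $i$.

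**Lemma 3.3 (Gain of a bundle).** *Suppose $\lambda<1$. Let $A^\star$ be the last set of the whole chain $A_0\subseteq A_1\subseteq\dots\subseteq N$ with value at most $\lambda$; it does not depend on $b$. The set $Z=\mathtt{Bundle}(S,b)$ costs at most $(t+1)b$. If $S\cup Z$ is low, then*
$$f(Z\mid S)\ge f(B'\mid A^\star)-\theta\qquad\text{for all }B'\subseteq L\text{ with }|B'|\le t.$$

*Proof.* The cost bound is immediate. If there is no index $i$, then $A_p$ is low. So $L\subseteq A^\star$ by (1), and $f(B'\mid A^\star)=0$. If $i=0$, then $S\cup Z$ is high.

Let $i\ge1$. Then $A_{i-1}$ and $A_{i-1}\cup B'$ are low, while $A_{i-1}\cup Z$ is high. By (1), $A_{i-1}\subseteq A^\star$ and $f(A_{i-1}\cup B')\le\lambda\le f(A_{i-1}\cup Z)+\theta$. Hence
$$f(B'\mid A^\star)\le f(B'\mid A_{i-1})\le f(Z\mid A_{i-1})+\theta\le f(Z\mid S)+\theta.\qquad∎$$

We cannot compare gain per unit cost between different values of $b$. We therefore guess how often the optimum uses each cost.

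Let $m=\lceil r/t\rceil$, so that $m\theta\le K/t+\mu\le\delta$. Split $\{1,\dots,m\}$ into blocks $\{j:(1+\delta)^k\le j<(1+\delta)^{k+1}\}$. A *profile* is a sequence $b_1\ge\dots\ge b_m$ that is constant on each block, and whose entries are $0$ or powers of $1+\delta$ in $[1,(1+\delta)C]$. Profiles are monotone maps between two ordered sets of size $O(\delta^{-1}\log(nC))$, so there are $(nC)^{O(1/\delta)}$ of them.

**Algorithm 1: $\mathtt{Cover}(R,c,q)$**, with failure parameter $p_0$.

1. For each profile $b$, run the following trial $\lceil4\delta^{-1}\ln(1/p_0)\rceil$ times.
   - Set $S\leftarrow R$.
   - While $S$ is low, for at most $8m/\delta^2$ iterations, draw $j$ uniformly from $\{1,\dots,m\}$ and set $S\leftarrow S\cup\mathtt{Bundle}(S,b_j)$.
   - If $S$ is high, record the cover $S\setminus R$.
2. Return the cheapest recorded cover, or report that none was found.

The running time is $(nC)^{O(t)}\log(2/p_0)$.

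**Lemma 3.4 (Cost of a cover).** *Suppose the instance is fine and $\Gamma:=1-\lambda-4\delta\ge\delta$. With probability at least $1-p_0$, Algorithm 1 returns a cover $X$ with*
$$c(X)\le(1+\delta)^4\,\frac{(\lambda-f(R))_++\delta^2}{\Gamma}\,c(O).$$

*Proof.* If $R$ is high, then $X=\varnothing$. Assume that $R$ is low.

Sort $O$ by nonincreasing cost and cut it into consecutive groups $O_0,O_1,\dots,O_m$ of size $t$. The last groups may be smaller or empty. Let $b_j^\star$ be the largest cost in $O_j$, or $0$ if $O_j$ is empty. Then $tb_j^\star\le c(O_{j-1})$, so $t\sum_{j\ge1}b_j^\star\le c(O)$.

Let $s(j)$ be the first index in the block of $j$. Define $b_j$ by rounding $b^\star_{s(j)}$ up to a power of $1+\delta$, leaving $0$ unchanged. This is a profile, and $b_j\ge b_j^\star$.

Since $j<(1+\delta)s(j)$, for every $a\ge0$ we have
$$|\{j\ge1:b^\star_{s(j)}>a\}|\le(1+\delta)\,|\{j\ge1:b_j^\star>a\}|.$$
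Integrating over $a$ gives $\sum_jb_j\le(1+\delta)^2c(O)/t$. With this profile, each iteration therefore has conditional expected cost at most $(1+\delta)^3c(O)/m$.

Consider a trial with this profile and no limit on the number of iterations. Give an iteration the reward $f(O_j\mid A^\star)-\theta$, where $A^\star$ is defined from the current $S$. By submodularity,
$$\sum_{j=1}^mf(O_j\mid A^\star)\ge f(O\setminus O_0)-\lambda\ge1-2\delta-t\mu-\lambda.$$
So the conditional expected reward is at least $\Gamma/m$.

By Lemma 3.3, an iteration that ends in a low set has reward at most its increase in $f$. By (1), these increases total at most $\lambda-f(R)$. At most one iteration ends in a high set, and its reward is at most $t\mu\le\delta^2$.

Let $\nu$ be the number of iterations. Summing the rewards of the first $\min\{\nu,J\}$ iterations and letting $J\to\infty$ gives
$$\mathbb E\nu\le\frac{m(\lambda-f(R)+\delta^2)}{\Gamma}\le\frac{2m}\delta.$$
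The expected cost is thus at most the claimed bound divided by $1+\delta$. By Markov's inequality, the bound holds with probability at least $\delta/2$, and $\nu>8m/\delta^2$ with probability at most $\delta/4$. Each trial with this profile succeeds with probability at least $\delta/4$, which proves the lemma. ∎

### 3.2 From covers to an ascent direction

By (1) and submodularity, every cover $X$ of $R$ satisfies
$$\sum_{e\in X}f(e\mid R)\ge\lambda-\theta-f(R).\tag{2}$$
So if a vector $y$ dominates $\kappa$ times an average of covers, its total marginal value is at least about $\kappa(\lambda-f(R))$. The next algorithm finds one $y$ that does this for almost all sampled sets $R$.

Call independent samples $R_1,\dots,R_M$ of $R(x)$ *typical* if:

- **(T1)** The average of $f(R_i)$ is within $\delta^2$ of $F(x)$.
- **(T2)** For each $e$, the average of $f(e\mid R_i)$ is within $\delta/n$ of $\mathbb Ef(e\mid R(x))$.
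- **(T3)** If the instance is fine, at most $\delta^2M$ samples have $f(R_i)<F(x)-\delta^2$.

On a fine instance, the Efron–Stein inequality gives, for $R=R(x)$,
$$\operatorname{Var}f(R)\le\mathbb E\sum_e\big(f(R)-f(R-e)\big)^2\le\mu\,\mathbb E\sum_e\big(f(R)-f(R-e)\big)\le\mu F(x)\le\mu.$$
So $\Pr[f(R)<F(x)-\delta^2]\le\mu/\delta^4\le\delta^2/2$. On any instance, $f$ takes values in $[0,n+1]$. By Hoeffding's inequality, $M=\mathrm{poly}(n,K/\delta)$ samples are typical with high probability. We take $M$ divisible by $\ell^2$.

**Algorithm 2: $\mathtt{Direction}(x,q)$.**

1. Draw $R_1,\dots,R_M$, and set $T=Mn^3/\delta^4$.
2. For each $\kappa\in\{\delta,2\delta,\dots,1/\delta\}$, start with vectors $D_1=\dots=D_M=0\in\mathbb R^N$ and perform $T$ rounds of the following.
   - Set $c_i=(D_i)_+$ and $X_i=\mathtt{Cover}(R_i,c_i/\delta,q)$. Let $Y$ be a base maximizing $\sum_ic_i(Y)$.
   - If fewer than $(1-\delta^2)M$ covers were found, reject $\kappa$. Otherwise select the $(1-\delta^2)M$ indices with the smallest $c_i(X_i)$.
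   - Add $\kappa\mathbf 1_{X_i}$ to $D_i$ for each selected $i$. Subtract $\mathbf 1_Y$ from every $D_i$.

   Accept $\kappa$ if all rounds are completed and every entry of every $D_i$ ends at most $\delta T/n$.
3. Return the largest accepted $\kappa$ and the average $y$ of its $T$ bases. If none is accepted, return $\kappa=0$ and any base.

The costs $c_i/\delta$ are integers at most $T/\delta^2$, so the running time is $n^{\mathrm{poly}(K/\delta)}$.

**Lemma 3.5 (Quality of the direction).** *With high probability, the output $(\kappa,y)$ satisfies:*

*(a) $\sum_ey_e\,\mathbb Ef(e\mid R(x))\ge\kappa(\lambda-F(x))-5\delta$.*

*(b) If the instance is fine and $0\le v\le\min\{F(x),\lambda-\delta\}$, then $\kappa(\lambda-v)\ge1-\lambda-11\delta$.*

*Proof.* Choose $p_0$ small enough for a union bound over all calls to $\mathtt{Cover}$. We may then assume that the samples are typical and that the conclusion of Lemma 3.4 holds whenever the lemma applies.

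(a) The claim is trivial for $\kappa=0$. Otherwise, let $p_i$ be the fraction of rounds in which $i$ is selected. Acceptance says that, for all $i$ and $e$,
$$\frac\kappa T\cdot\#\{\text{rounds in which $i$ is selected and }e\in X_i\}\le y_e+\frac\delta n.$$
Multiply by $f(e\mid R_i)\in[0,1]$, sum over $e$, and use (2). This gives
$$\sum_ey_ef(e\mid R_i)+\delta\ge\kappa p_i\big(\lambda-\theta-f(R_i)\big)\ge\kappa\big(\lambda-\theta-f(R_i)-(1-p_i)\big),$$
where the last step uses $\lambda-\theta-f(R_i)\le1$. The average of $1-p_i$ is $\delta^2$. Averaging over $i$ and using (T1), (T2), $\theta\le\delta^2$ and $\kappa\le1/\delta$ proves (a).

(b) We may assume $\Gamma=1-\lambda-4\delta\ge\delta$, since otherwise the right side is negative. Put
$$\kappa^\circ=\frac{\Gamma}{(1+\delta)^6(\lambda-v)}\le\frac1\delta.$$
By (T3), at least $(1-\delta^2)M$ indices have $f(R_i)\ge v-\delta^2$. For these indices,
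$$(\lambda-f(R_i))_++\delta^2\le\lambda-v+2\delta^2\le(1+\delta)^2(\lambda-v),$$
so Lemma 3.4 gives $\kappa^\circ c_i(X_i)\le c_i(O)$.

Consider any tried value $\kappa'\le\kappa^\circ$. Since the cheapest covers are selected, every round satisfies
$$\kappa'\sum_{i\text{ selected}}c_i(X_i)\le\sum_ic_i(O)\le\sum_ic_i(Y).$$
Let $D=(D_1,\dots,D_M)$, and let $g$ be its change in this round. The last display says that $\langle D_+,g\rangle\le0$. Hence
$$\|(D+g)_+\|^2\le\|D_++g\|^2\le\|D_+\|^2+Mn/\delta^2.$$
After $T$ rounds, $\|D_+\|\le\sqrt{TMn}/\delta=\delta T/n$, so $\kappa'$ is accepted. Therefore $\kappa\ge\kappa^\circ-\delta$, and
$$\kappa(\lambda-v)\ge(1-6\delta)\Gamma-\delta\ge1-\lambda-11\delta.\qquad∎$$

### 3.3 Proof of Theorem 3.2

Let $\Delta=\delta/n^2$ and $x_0=x$. For $s=0,\dots,z/\Delta-1$, the procedure $\mathtt{Ascend}$ computes $(\kappa_s,y_s)=\mathtt{Direction}(x_s,q)$ and sets $x_{s+1}=x_s+\Delta y_s$. It returns the last point and
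$$\pi=\prod_s(1-\Delta\kappa_s).$$
Each factor lies in $[0,1]$. The running time follows from that of Algorithm 2.

We have $\partial_eF(x)\ge\mathbb Ef(e\mid R(x))$, and all second derivatives of $F$ are at least $-1$. Taylor's theorem and Lemma 3.5(a) give
$$F(x_{s+1})\ge(1-\Delta\kappa_s)F(x_s)+\Delta\kappa_s\lambda-6\delta\Delta.\tag{3}$$
Iterating this bound on $\lambda-F(x_s)$ proves (a).

For (b), define $w_0=v$ and $w_{s+1}=w_s+\Delta\big(\kappa_s(\lambda-w_s)-6\delta\big)_+$. By induction, using (3) and the monotonicity of $F$,
$$w_s\le F(x_s)\qquad\text{and}\qquad\lambda-w_s\ge(\lambda-v)\prod_{k<s}(1-\Delta\kappa_k).$$
So both quantities in (b) are at least the final $w_s$. The sequence $w_s$ is nondecreasing. While $w_s\le\lambda-\delta$, Lemma 3.5(b) shows that it grows by at least $\Delta(1-\lambda-17\delta)$ per step. This proves (b). ∎

## 4 Our algorithms and main theorems for matroid constraints

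### 4.1 Algorithmic results for deterministic oracles

**Theorem 4.1 (Optimization with a $(Q,\theta)$-oracle).** *Let $K,\delta,\mu$ be as in Section 3. Let $f$ be monotone submodular, with optimum in $[1-\delta,1]$ over a matroid with at most $n$ elements and rank at most $r\le n$. Given a $(Q,\theta)$-oracle with $\theta\le\min\{K/r,\mu\}$, Algorithm 3 returns an independent set $S$ with*
$$\mathbb Ef(S)\ge\rho(Q)-50\delta.$$
*It runs in time $n^{\mathrm{poly}(K/\delta)}$ and only compares oracle answers with one another.*

Taking $\theta=0$ and $K=1$ gives the deterministic part of Theorem 1.1.

**Corollary 4.2.** *For a deterministic oracle with unknown response $Q$, and a matroid of any rank, Problem 2.2 can be solved with expected value at least $\rho(Q)-\varepsilon$ in time $n^{\mathrm{poly}(1/\varepsilon)}$.*

#### 4.1.1 Useful notations and useful facts for Theorem 4.1

For an independent set $G$, *instance $G$* consists of the matroid $\mathcal M/G$ with its loops deleted, the objective $f(G\cup\cdot)$, and the oracle $\sigma(G\cup\cdot)$. It satisfies the standing assumptions of Section 3. Within an instance, $F$ refers to its own objective.

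**Lemma 4.3 (Existence of a fine instance).** *Instance $G$ is fine for some independent $G$ with $|G|\le2/(\delta\mu)$.*

*Proof.* Let $O$ be optimal and start with $G=\varnothing$. While some $e\in O$ has $f(e\mid G)>\delta\mu$, add it to $G$. Next, while some $e$ with $G+e$ independent has $f(e\mid G)>\mu$, add it to $G$. Since $f(G)\le1$, the two stages add at most $1/(\delta\mu)$ and $1/\mu$ elements.

Extend $G$ to a maximal independent subset of $G\cup O$. This subset has size at least $|O|$, so it omits at most $|G\setminus O|\le1/\mu$ elements of $O$. Each of them has marginal at most $\delta\mu$. The subset therefore has value at least $f(O)-\delta\ge1-2\delta$. ∎

To *label* a point $x$ of instance $G$, draw $M$ samples $R_i$ of $R(x)$. Let $a(x)$ be the $(\delta M+1)$-th smallest of the answers $\sigma(G\cup R_i)$.

Put $\alpha(q)=\inf\{w\in[0,1]:Q(w)\ge q\}$, with $\alpha(q)=1$ if this set is empty. Then $\alpha(q)\le\lambda(q)$.

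**Lemma 4.4 (Meaning of a label).** *If the samples are typical, then $F(x)\ge\alpha(a(x))-3\delta$. If the instance is also fine, then $a(x)\ge Q(w)$ for all $0\le w\le F(x)-\delta^2$.*

*Proof.* At least $(1-\delta)M$ samples have answer at least $a(x)$. By Definition 3.1, each has value at least $\alpha(a(x))-\theta$. Now (T1) gives the first claim. By (T3), all but $\delta^2M$ answers are at least $Q(w)$, which gives the second. ∎

#### 4.1.2 Algorithm for Theorem 4.1

The search phase tries all short sequences of thresholds taken from a chain of reference sets. The selection phase keeps the points with the best label and uses the certificate $\pi$ to choose among them.

**Algorithm 3: Maximization with an order-preserving oracle.**

1. *Search phase.* For every independent $G$ with $|G|\le2/(\delta\mu)$, do the following in instance $G$.
   - Order the elements arbitrarily, and let $P_0=\varnothing,P_1,P_2,\dots$ be all prefixes.
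   - Build a tree of depth $\ell$ with root $x=0$. A node $x$ has one child for each $k$, namely the point returned by $\mathtt{Ascend}(x,\sigma(G\cup P_k),\delta)$.
   - Label every node.
2. Let $q^\star$ be the largest label in any of the trees.
3. *Selection phase.* For every node $x$ with label $q^\star$, run $\mathtt{Ascend}(x,q^\star,1-i\delta)$ in its instance, where $i$ is the depth of $x$. Among these runs, choose one with the smallest $\pi$.
4. Round its output point by Fact 2.5. Return the resulting set together with the corresponding $G$.

#### 4.1.3 Proof of Theorem 4.1

**Query complexity of Algorithm 3.** There are $n^{O(1/(\delta\mu))}$ trees, each with $n^{O(\ell)}$ nodes. By Theorem 3.2, the time and the number of queries are $n^{\mathrm{poly}(K/\delta)}$. This bound holds whatever the oracle answers.

**Approximation ratio of Algorithm 3.** With probability at least $1-\delta$, the conclusions of Theorem 3.2 and Lemma 4.4 hold for all calls and labels. Assume this event. Define $v_0=0$ and
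$$v_{i+1}=v_i+\delta\big(1-\mathrm{top}(v_i+3\delta)-17\delta\big)_+.$$
Note that $0\le v_{i+1}-v_i\le\delta$, so $v_\ell\le1$.

*Step 1: $v_\ell\ge\rho(Q)-20\delta$.* Put $u_i=v_i+3\delta+17\delta^2i$. Then $u_{i+1}-u_i\ge\delta(1-\mathrm{top}(u_i))$. Suppose that $u_\ell<\rho(Q)$. Then $\mathrm{top}(u_i)<1$ for all $i$. Since $\mathrm{top}$ is nondecreasing, each interval $[u_i,u_{i+1}]$ contributes at least $\delta$ to the integral in Definition 2.3. As $u_0>0$, the integral over $[0,u_\ell]$ exceeds $1$, a contradiction.

*Step 2: the tree of a fine instance contains a path $x_0,\dots,x_\ell$ with $F(x_i)\ge v_i$.* A fine instance $G$ exists by Lemma 4.3. Suppose $x_i$ has been chosen. If $v_{i+1}=v_i$, or if $f(G)\ge v_i+2\delta$, then any child works.

Otherwise $\mathrm{top}(v_i+3\delta)<1-17\delta$, and so $f(G)<v_i+2\delta<1-2\delta$. Because the instance is fine, some prefix satisfies
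$$v_i+2\delta\le f(G\cup P_k)\le v_i+2\delta+\mu.$$
Its answer $q$ lies between $Q(v_i+2\delta)$ and $Q(v_i+3\delta)$. Hence
$$v_i+2\delta\le\lambda(q)\le\mathrm{top}(v_i+3\delta).$$
Theorem 3.2(b), with $v=v_i$ and $z=\delta$, shows that the corresponding child has value at least $v_{i+1}$.

*Step 3: the selected point is almost as good.* Write $\alpha=\alpha(q^\star)$ and $\lambda=\lambda(q^\star)$. Let $(\pi,x')$ be the output of the chosen run, and put
$$W=\lambda-\pi(\lambda-\alpha)\ge\alpha.$$
By Lemma 4.4, this run started at a point of value at least $\alpha-3\delta$. Its instance need not be fine, but Theorem 3.2(a) still gives
$$F(x')\ge W-9\delta.\tag{4}$$

We claim that $W\ge v_\ell-19\delta$. This is clear if $v_\ell\le\alpha+\delta$. Otherwise, let $i$ be the first index with $v_i>\alpha+\delta$, so that $v_i\le\alpha+2\delta$. Here $\alpha<1$, so $Q(w)\ge q^\star$ for all $w>\alpha$. We record three consequences.

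- By Lemma 4.4, $a(x_i)\ge Q(v_i-\delta^2)\ge q^\star$. So $x_i$ takes part in the selection phase, with duration $z=1-i\delta$ and some certificate $\pi'\ge\pi$.
- For all $j\ge i$ we have $\mathrm{top}(v_j+3\delta)\ge\lambda$. So $v_\ell\le\alpha+2\delta+z(1-\lambda)$.
- We have $q^\star\ge a(x_\ell)\ge Q(v_\ell-\delta^2)$. So $\lambda\ge v_\ell-\delta^2$.

Apply Theorem 3.2(b) to the run from $x_i$, with $v=\alpha$:
$$W\ge\lambda-\pi'(\lambda-\alpha)\ge\min\{\lambda-\delta,\ \alpha+z(1-\lambda)-17\delta\}\ge v_\ell-19\delta.$$
This proves the claim.

Together with (4) and Step 1, the claim gives $F(x')\ge\rho(Q)-48\delta$. The durations leading to $x'$ sum to $1$, so $x'$ is a convex combination of bases. Fact 2.5 and the failure probability $\delta$ complete the proof. ∎

### 4.2 Algorithmic results for random oracles

**Theorem 4.5 (Optimization with a random oracle).** *There is an absolute constant $C_0$ such that the following holds for all $\varepsilon\in(0,1/2)$. Given a random oracle with unknown response $Q$ and a matroid of rank $r\ge\varepsilon^{-C_0}\log n$, Algorithm 4 returns an independent set $S$ with*
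$$\mathbb Ef(S)\ge\rho_{1/r}(Q)-\varepsilon$$
*in time $n^{\mathrm{poly}(1/\varepsilon)}$.*

By Lemma 2.4, $\rho_{1/r}(Q)\to\rho(Q)$ as $r\to\infty$, which gives the random part of Theorem 1.1. If distinct values of $Q$ differ by more than $1/r$, the two ratios are equal.

#### 4.2.1 Useful notations and useful facts for Theorem 4.5

Let $\delta=1/\lceil100/\varepsilon\rceil$ and $h=\lfloor\delta^2r/3\rfloor$. Order a fixed base uniformly at random. Let $H_0,H_1,H_2$ be its first three blocks of $h$ elements, and let $H$ be their union. Put $g(S)=f(S\cup H_0)$ for $S\subseteq N\setminus H$. Call $e\in H_1\cup H_2$ *light* if $f(e\mid H_0)\le4/(\delta h)$.

**Lemma 4.6 (Properties of the smoothing set).** *With probability at least $1-2\delta$, the optimum of $g$ over $\mathcal M/H$ lies in $[1-\delta,1]$, and each of $H_1,H_2$ has at least $h/2$ light elements.*

*Proof.* The first part is the smoothing argument of [1]. Let $O$ be an optimal base, and contract the elements of $H$ one at a time. At each step, apply Fact 2.6 to the remaining parts of the fixed base and of $O$. Delete from $O$ the partner of the contracted element.

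That partner is uniform among the remaining elements of $O$. So what survives is a base of $\mathcal M/H$ and is a uniformly random $(r-3h)$-subset of $O$. By submodularity, its expected value is at least $1-3h/r\ge1-\delta^2$. By Markov's inequality, its value is below $1-\delta$ with probability at most $\delta$. The upper bound $1$ holds because $S\cup H_0$ is independent whenever $S$ is independent in $\mathcal M/H$.

The expected marginals along the random order are nonincreasing and sum to at most $1$. Thus the element $e$ in any given position of $H_1\cup H_2$ has $\mathbb Ef(e\mid H_0)\le1/h$. It fails to be light with probability at most $\delta/4$. So more than $h/2$ of the $2h$ elements fail with probability at most $\delta$. ∎

Let $d=\binom h6$. For $S\subseteq N\setminus H$, let $Z_S$ be the $d\times d$ matrix with entries
$$\tilde f(S\cup H_0\cup I\cup J),$$
where $I$ and $J$ range over the $6$-subsets of $H_1$ and $H_2$. Different sets $S$ use disjoint collections of queries.

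**Definition 4.7 (Spectral surrogate).** With $\|\cdot\|$ the operator norm, let
$$s^\star(S)=\max_{\|X\|\le4\sqrt d}\ \min_{I,J}\,(Z_S+X)_{I,J}.$$
This maximizes a concave Lipschitz function over a norm ball. So we can compute in polynomial time a number $s(S)$ with $s^\star(S)\le s(S)\le s^\star(S)+1/\sqrt d$.

Call $S$ *regular* if $\|Z_S-\mathbb EZ_S\|\le4\sqrt d$, where the expectation is over the oracle noise. Put
$$\theta_0=\frac{48}{\delta h},\qquad\eta=\frac{8\cdot4^6+1}{\sqrt d}.$$

**Lemma 4.8 (Accuracy of the surrogate).** *Each $S$ is regular with probability at least $1-e^{-d}$. If $h\ge24$, the event of Lemma 4.6 holds, and $S$ is regular, then*
$$Q(g(S))\le s(S)\le Q(g(S)+\theta_0)+\eta.$$

*Proof.* Let $A=Z_S-\mathbb EZ_S$. For unit vectors $u,w$, Hoeffding's inequality gives $\Pr[u^\top Aw>2\sqrt d]\le e^{-8d}$. The unit sphere has a $1/4$-net of size at most $9^d$, and $\|A\|$ is at most twice the maximum of $u^\top Aw$ over this net [18, Chapter 4]. Since $81^de^{-8d}\le e^{-d}$, the first claim follows.

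Let $S$ be regular. All entries of $\mathbb EZ_S$ are at least $Q(g(S))$, so the choice $X=-A$ gives the lower bound.

For the upper bound, consider the rows and columns indexed by sets of light elements. There are at least $4^{-6}d$ of each. On this submatrix, the entries of $\mathbb EZ_S$ are at most $Q(g(S)+\theta_0)$, by submodularity.

For any feasible $X$ we have $\|A+X\|\le8\sqrt d$. So the average entry of $A+X$ on the submatrix is at most $8\sqrt d/(4^{-6}d)$. Hence some entry of $Z_S+X$ is at most $Q(g(S)+\theta_0)+8\cdot4^6/\sqrt d$. ∎

#### 4.2.2 Algorithm for Theorem 4.5

The error $\eta$ lies outside $Q$, which Definition 3.1 does not allow. Rounding to a randomly shifted grid moves it inside.

**Algorithm 4: Maximization with a random order-preserving oracle.**

1. Sample $H_0,H_1,H_2$, and draw $U$ uniformly from $[0,1]$.
2. Run Algorithm 3 on $\mathcal M/H$ with parameters $\delta$ and $K=193/\delta^3$, using the oracle $\sigma(S)=\lfloor r\,s(S)+U\rfloor$.
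3. Return its output together with $H_0$.

#### 4.2.3 Proof of Theorem 4.5

**Query complexity of Algorithm 4.** Algorithm 3 evaluates $\sigma$ on at most $\mathcal N=n^{\mathrm{poly}(1/\varepsilon)}$ sets. Each evaluation takes $d^2\le n^{12}$ queries and polynomial time.

**Approximation ratio of Algorithm 4.** Put $\theta=\theta_0+1/r$. We have $d=\Theta((\delta^2r)^6)$. So for a large enough $C_0$, the rank assumption gives
$$h\ge\max\{24,\ \delta^2r/4\},\qquad\theta\le K/r\le\mu,\qquad2r^2\eta\le\delta,\qquad\mathcal Ne^{-d}\le\delta.$$

Let $\hat Q(w)=\lfloor rQ(w)+U\rfloor$. If $\hat Q(w)\le\hat Q(v)$, then $Q(w)\le Q(v)+1/r$. Therefore $\rho(\hat Q)\ge\rho_{1/r}(Q)$.

Call $w\in[0,2]$ *critical* if $\lfloor r(Q(w)+\eta)+U\rfloor>\hat Q(w)$. Each $w$ is critical with probability at most $r\eta$. By Markov's inequality, with probability at least $1-2r^2\eta\ge1-\delta$ the critical points have measure less than $1/r$. Assume this event and that of Lemma 4.6.

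Let $S$ be regular. Lemma 4.8 gives $\sigma(S)\ge\hat Q(g(S))$. Suppose that $g(S)\le1$ and $\sigma(S)>\hat Q(g(S)+\theta)$. Then every $w\in[g(S)+\theta_0,\ g(S)+\theta]$ satisfies
$$\lfloor r(Q(w)+\eta)+U\rfloor\ge\sigma(S)>\hat Q(w).$$
This is an interval of critical points of length $1/r$, a contradiction. So $\sigma$ satisfies Definition 3.1, for $g$ and $(\hat Q,\theta)$, on every regular set.

Define $\sigma'(S)=\sigma(S)$ for regular $S$, and $\sigma'(S)=\hat Q(g(S))$ otherwise. For every outcome of the noise, $\sigma'$ is a $(\hat Q,\theta)$-oracle for $g$. By Theorem 4.1, Algorithm 3 with $\sigma'$ has expected value at least $\rho_{1/r}(Q)-50\delta$.

The runs with $\sigma$ and $\sigma'$ agree until an irregular set is evaluated. The matrix of a newly evaluated set is independent of everything seen before. So the runs differ with probability at most $\mathcal Ne^{-d}\le\delta$.

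The excluded events have total probability at most $4\delta$, and all feasible values lie in $[0,1]$. The expected value is therefore at least $\rho_{1/r}(Q)-54\delta\ge\rho_{1/r}(Q)-\varepsilon$. ∎

## 5 Matching lower bounds

### 5.1 Optimality of the ratio

**Theorem 5.1 (The ratio $\rho(Q)$ cannot be beaten).** *For every nondecreasing $Q$ and every $\tau>\rho(Q)$, there is $c>0$ with the following property. Let $1\le r\le cn$, and consider a randomized algorithm that makes at most $2^{cr}$ queries to the deterministic oracle with response $Q$. Then there is a monotone submodular $f$, with $f(\varnothing)=0$ and $\max_{|S|\le r}f(S)=1$, on which the algorithm finds a set of size at most $r$ and value at least $\tau$ with probability at most $2^{1-cr}$.*

The theorem extends to every random oracle whose law is determined by $Q(f(S))$, since the deterministic oracle can simulate it. This includes the stochastically nondecreasing families of Section 2: two stochastically ordered laws on $[0,1]$ with the same mean are equal.

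*Proof.* We may assume $\tau<1$. The integral of Definition 2.3 over $[0,\tau]$ exceeds $1$.

**Construction.** There are countably many maximal intervals of positive length in $[0,1]$ on which $Q$ is constant. Call them *cells*. By monotone convergence, we can choose $\Lambda>1$ and finitely many intervals $[a_i,b_i]$, lying in the interiors of distinct cells, such that
$$\int_0^\tau\frac{dv}{\Lambda-u(v)}>1,\qquad\text{where}\quad u(v)=\begin{cases}b_i&\text{if }v\in[a_i,b_i],\\ v&\text{otherwise.}\end{cases}$$

Let $V:[0,\infty)\to[0,\Lambda)$ be the inverse of $w\mapsto\int_0^wdv/(\Lambda-u(v))$. It is increasing, concave and $\Lambda$-Lipschitz, and $V(1)<\tau$. So $D=\Lambda-V$ is positive, decreasing and convex.

Choose $\zeta\in(0,1)$ so small that $V(1+\zeta)+\Lambda\zeta<\tau$ and each interval $[a_i-\Lambda\zeta,\ b_i+\Lambda\zeta]$ stays inside its cell. Define the nonnegative, decreasing, convex function
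$$\psi(y)=\begin{cases}e^{-y}&\text{if }0\le y\le\zeta,\\ e^{-\zeta}(1+\zeta-y)&\text{if }\zeta\le y\le1+\zeta.\end{cases}$$
Let $k=r/(1+\zeta)$. For an $r$-set $O$, put
$$f_O(S)=\min\Big\{1,\ \Lambda-D\Big(\frac{|S\setminus O|}k\Big)\,\psi\Big(\frac{|S\cap O|}k\Big)\Big\}.$$

Before truncation, each marginal is a decrement of one of $D,\psi$ times the value of the other. Both factors are nonnegative and nonincreasing in $S$. Truncation preserves monotone submodularity. Also $f_O(\varnothing)=0$ and $f_O(O)=1$.

**Indistinguishability.** Let $f_0(S)=\min\{1,V(|S|/k)\}$ and $C=V^{-1}(1)+1$. If $|S|\ge Cr$, then $f_O(S)=f_0(S)=1$.

Now suppose that $y=|S\cap O|/k\le\zeta$, and put $x=|S\setminus O|/k$. Before truncation, the two functions have values $\Lambda-D(x)e^{-y}$ and $V(x+y)$. Both lie in $[V(x),\ V(x)+\Lambda\zeta]$. There are two cases.

- If $V([x,x+y])$ meets no $[a_i,b_i]$, then $D'=-D$ on $[x,x+y]$, and the two values are equal.
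- If it meets some $[a_i,b_i]$, then both values lie in the corresponding cell.

In either case $Q(f_O(S))=Q(f_0(S))$. If also $|S|\le r$, then $f_O(S)\le V(1+\zeta)+\Lambda\zeta<\tau$.

**Counting queries.** Choose $O$ uniformly at random, and let $j=\lceil\zeta k\rceil\ge\zeta r/2$. For a fixed $S$ with $|S|<Cr$ and a small enough $c\le\zeta/4$,
$$\Pr[|S\cap O|\ge j]\le\binom{|S|}j\Big(\frac rn\Big)^j\le\Big(\frac{2eCr}{\zeta n}\Big)^j\le2^{-\zeta r/2}.$$

Fix the algorithm's random bits and run it with the answers $Q\circ f_0$. This determines at most $2^{cr}$ queries and one output, all independent of $O$. Except with probability $(2^{cr}+1)2^{-\zeta r/2}\le2^{1-cr}$, the run on $Q\circ f_O$ is identical, and its output, if feasible, has value below $\tau$. Averaging over the random bits gives the required $O$. ∎

### 5.2 The exponent must depend on the accuracy

For multiplicative noise and cardinality constraints, [13] reduced the query complexity from $n^{\Omega(1/\varepsilon)}$ to $\mathrm{poly}(n,1/\varepsilon)$. No such reduction is possible for general $Q$. Let $Q(v)=\mathbf 1[v\ge1/2]$, so that $\rho(Q)=1/2$.

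**Theorem 5.2 (Lower bound for one-bit answers).** *Fix an integer $k\ge1$ and the cardinality bound $r=12k^2$. For every algorithm making at most $n^k$ queries to this oracle, there is a monotone submodular instance with optimum $1$ on which its expected value is at most $\frac12-\frac1{10k}+O_k(1/n)$.*

*Proof.* Let $s=r+3k$ and $a=1/(2s+1)$. For an $r$-set $O$, write $i=|S\setminus O|$ and $j=|S\cap O|$, and put
$$f_O(S)=1-(1-ai)_+\,(1-j/r).$$
As in the previous proof, this function is monotone submodular with optimum $1$.

Suppose $|S|\ge s+1$. If $i\ge s+1$, then $f_O(S)>1/2$. If $i\le s$, then $1-ai>1/2$, so
$$f_O(S)\ge ai+\frac j{2r}\ge a|S|>\frac12.$$

Suppose $|S|\le s$ and $j\le k$. The value is largest at $i=s-j$, where
$$f_O(S)-\frac12=\frac j{2r}-a\Big(j+\frac12\Big)\Big(1-\frac jr\Big).$$
This is negative exactly when $2j(s-r)+2j+2j^2<r$. The left side is at most $10k^2$, so the inequality holds.

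Thus the answer is $\mathbf 1[|S|>s]$ unless $|S|\le s$ and $|S\cap O|>k$. For uniform $O$ and fixed $S$, this exception has probability $O_k(n^{-k-1})$.

Fix the random bits and run the algorithm with the answers $\mathbf 1[|S|>s]$. With probability $1-O_k(1/n)$, the true run is identical and its output is disjoint from $O$. The output then has value at most $ar\le\frac12-\frac1{10k}$. Averaging over the random bits gives the required $O$. ∎

## 6 Discussions

Our algorithms query dependent sets, and this is necessary for general $Q$. Take $f(S)=|S\cap O|/r$ for a random $r$-set $O$, with $r=\lfloor\sqrt n\rfloor$ and one threshold at $1/2$. With probability $1-o(1)$, polynomially many queries of size at most $r$ all receive the answer $0$, and the output has value $o(1)$.

Some rank condition is also necessary for random oracles. At rank one, multiplicative noise can limit the ratio to $1/2$ [15]. We have not tried to optimize the condition in Theorem 4.5.

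The guarantees hold in expectation, and the exponent of the running time is large. Theorem 5.2 shows that it must be $\Omega(1/\varepsilon)$, but our exponent is a higher power of $1/\varepsilon$. For unbiased noise with light tails, the algorithms of [1, 13] remain much faster.

## 7 Conclusions

For monotone submodular maximization over a matroid, with queries on arbitrary sets, the optimal polynomial-time ratio under a deterministic order-preserving oracle is $\rho(Q)$. It depends only on the intervals on which $Q$ is constant, and it can be approached without knowing $Q$. Bounded independent noise does not lower it when the rank is large enough.

Three questions remain open. Can the running time be reduced to $n^{O(1/\varepsilon)}$? Can the same ratio be reached with high probability? What replaces $\rho(Q)$ for non-monotone objectives, where padding a set may decrease its value?
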